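# Beyond Laplace and Wishart: Nearly Tight Bounds for Privately Publishing a Positive Semidefinite Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Xie and Zhang proposed a rule for publishing a symmetric matrix under $(\epsilon,0)$-differential privacy: choose Laplace or Wishart noise by comparing the entrywise $\ell_1$ sensitivity with the nuclear-norm sensitivity. We determine how far this rule can be improved. Suppose each of $n$ individuals contributes a $d\times d$ positive semidefinite matrix of trace at most $1$, entrywise $\ell_1$ norm at most $s$ and rank at most $r$. Let $\epsilon\le1$ and $N=n\epsilon$. Up to a factor $O(\sqrt{\log d})$, the minimax spectral error for the average matrix is

$$\min\Big\{1,\ \sqrt{\frac sN},\ \frac{\sqrt s\,d^{1/4}}{N^{3/4}},\ \frac{\sqrt{sd}\,r^{1/4}}{N},\ \frac{s\sqrt d}{N},\ \frac dN\Big\}.$$

The last two terms correspond to the two branches of the rule. The three middle terms improve on it by a factor that reaches $d^{1/4}/\sqrt{\log d}$, and no mechanism gains more than $O(d^{1/4})$. For covariance matrices ($r=1$) with $N\ge2d\log(ed/s)$, we find the error up to an absolute constant and attain it with noise that takes $O(d^2)$ expected time to draw.

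## 1 Introduction

Many learning methods see their data only through a second-moment matrix, and principal component analysis (PCA) is the standard example. When the records are sensitive, one can publish this matrix once under differential privacy (DP) (Dwork et al. 2006). Every later computation then inherits the guarantee. The usual measure of quality is the spectral norm of the error, because it controls principal subspaces and low rank approximations.

Jiang, Xie and Zhang (2016) studied this approach under $(\epsilon,0)$-DP. Their general framework (their Theorem 5) describes a publishing problem by two sensitivities. Normalize the nuclear-norm sensitivity to be of order $1/n$, and let the entrywise $\ell_1$ sensitivity be of order $s/n$. Laplace noise then has spectral norm $O(s\sqrt d/n\epsilon)$, and their Wishart noise has spectral norm $O(d\log d/n\epsilon)$. They recommend whichever is smaller.

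Each branch uses one constraint and discards the other, although data often satisfy both. A unit vector with $s$ nonzero features is an example. We ask what the two constraints are worth together. For indefinite contributions and $n\epsilon\ge d$, using both gains only a constant factor. For positive semidefinite contributions, it can gain a polynomial factor.

### 1.1 Related Work

Input perturbation for PCA goes back to Blum et al. (2005), and Dwork et al. (2014) analyzed it under $(\epsilon,\delta)$-DP. Chaudhuri, Sarwate and Sinha (2012) and Kapralov and Talwar (2013) gave pure DP algorithms based on the exponential mechanism.

The Wishart mechanism itself is not $(\epsilon,0)$-DP. The event $\hat A_{11}<1/n$ has positive probability on the zero dataset, and probability zero once one record is $e_1$. This defect is known (see Sarwate 2017). However, the Wishart branch has a valid replacement. D'Orsi and Novikov (2025) showed that the $K$-norm mechanism (Hardt and Talwar 2010) for the nuclear norm has error $O(d/n\epsilon)$. D'Orsi, Novikov and McKelvie (2026) proved matching lower bounds for records in the Euclidean ball at every sample size, which is the case $s=d$. Our baseline is therefore the repaired rule, with error of order

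$$\Phi_0=\min\{1,\ s\sqrt d/N,\ d/N\},\qquad N=n\epsilon .$$

Nikolov (2023) bounded the Euclidean error of pure DP query release through Gaussian width. For $r=1$, this already gives our term $\sqrt{s/N}$ up to logarithms. Kumar et al. (2026) study sparsity of the population covariance, which is a different assumption from ours. We know of no earlier source for the $N^{-3/4}$ regime, the $r^{1/4}$ law or the matching lower bounds.

Several of our tools are borrowed:

- Algorithm 1 is a Lipschitz extension, a familiar device in privacy (Borgs et al. 2018). Zare Moayedi et al. (2026) give another pure DP imitation of Gaussian noise.
- Algorithm 2 uses the fact that a rare Laplace component makes a Gaussian log-density Lipschitz. This appears in Zou (2026, Proposition 15).
- Our lower bounds are packing arguments in the style of Hardt and Talwar. Like d'Orsi, Novikov and McKelvie, we place the packing in an off-diagonal block.

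### 1.2 Contribution and Organization

Our main result (Theorem 3) gives the minimax error up to $O(\sqrt{\log d})$ for all $d,s,r,n$ and all $\epsilon\le1$. One family of examples proves the lower bound in every regime. The upper bound rests on two geometric estimates:

- A rank-$r$ Gaussian width is controlled by the entries of a Wishart matrix with $r$ degrees of freedom (Lemma 1).
- Even with no rank constraint, the possible contributions have small covers in spectral norm (Lemma 2).

For large samples, Theorem 4 narrows the gap, and it closes the gap for covariance matrices. Theorem 5 shows that positivity is needed for the improvement. Theorems 6 and 7 give the consequences for PCA.

Section 2 fixes notation, Section 3 presents the algorithms, Section 4 analyzes them, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Preliminaries

We write $\|Z\|_2$, $\|Z\|_F$ and $\|Z\|_*$ for the spectral, Frobenius and nuclear norms, and $\|Z\|_{1,1}=\sum_{a,b}|Z_{ab}|$. Symmetric matrices carry the Frobenius inner product, and $G$ is a standard Gaussian in that space. The Gaussian width of a set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{Z\in\mathcal T}\langle G,Z\rangle$. The symbols $c,C$ denote positive absolute constants that may change between occurrences.

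Throughout, $d\ge2$, $1\le s\le d$, $r\in\{1,\dots,d\}$ and $0<\epsilon\le1$. Put

$$N=n\epsilon,\qquad L=\log(ed/s),\qquad \ell=\log(ed).$$

**Definition 1.** A dataset consists of $n$ contributions $\Delta_1,\dots,\Delta_n$ from

$$\mathcal S_r=\{\Delta\succeq0:\ \operatorname{tr}\Delta\le1,\ \|\Delta\|_{1,1}\le s,\ \operatorname{rank}\Delta\le r\}.$$

The matrix to be published is $A=\frac1n\sum_i\Delta_i$. Two datasets are adjacent if they differ in one contribution.

The case $r=1$ is the sample covariance of vectors with $\|v\|_2\le1$ and $\|v\|_1\le\sqrt s$. Larger $r$ covers, for instance, individuals who own $r$ vectors each.

Let $K_r=\operatorname{conv}(\mathcal S_r-\mathcal S_r)$. This is a symmetric convex body inside the spectral unit ball, and we write $\|\cdot\|_{K_r}$ for its norm. The averages of adjacent datasets differ by at most $1/n$ in this norm.

**Definition 2.** A mechanism $\mathcal M$ is $(\epsilon,0)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]$ for all adjacent $D,D'$ and all events $O$. The minimax error $\mathrm{err}$ is the infimum of all $\alpha$ for which some such mechanism achieves $\Pr[\|\hat A-A\|_2\le\alpha]\ge3/4$ on every dataset.

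We use the following standard facts. Here $g$ is a standard Gaussian vector.

- **(F1)** $\mathbb E\|G\|_2\le2\sqrt d$. An $a\times b$ matrix $Y$ with independent centered entries of fourth moment $O(\sigma^4)$ has $\mathbb E\|Y\|_2\le C\sigma\sqrt{a+b}$ (Latała 2005). If the entries are Gaussian, then also $\mathbb E\|Y\|_2^2\le C\sigma^2(a+b)$.
- **(F2) Sudakov–Fernique** (Vershynin 2018). If centered Gaussian processes satisfy $\mathbb E(X_u-X_v)^2\le\mathbb E(Y_u-Y_v)^2$ for all $u,v$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **(F3) Dual Sudakov** (Ledoux and Talagrand 1991, Section 3.3). For any norm, the Euclidean unit ball is covered by at most $\exp(C(\mathbb E\|g\|/\delta)^2)$ balls of radius $\delta$ in that norm.
- **(F4) Wills functional** (Vitale 1996). For compact $\mathcal T$, $\ \mathbb E\exp\sup_{y\in\mathcal T}(\langle g,y\rangle-\|y\|^2/2)\le\exp\mathbb E\sup_{y\in\mathcal T}\langle g,y\rangle$.
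- **(F5) Grothendieck's inequality** (see Pisier 2012), in its semidefinite dual form. For symmetric $Z$, there is a diagonal $B\succeq0$ with $Z\preceq B$ and $\operatorname{tr}B\le2\|Z\|_{\infty\to1}$. Here $\|Z\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^d}x^TZy$.

By (F1), adding $Lap(0,2s/N)$ noise to the upper triangle and symmetrizing gives $\mathrm{err}\le Cs\sqrt d/N$.

## 3 Algorithms

The first algorithm handles large samples. It thickens the tails of Gaussian noise enough to give pure privacy.

> **Algorithm 1: Extended Gaussian input perturbation**
> 1. Set $\kappa=20\,w(\mathcal S_r)$ and $V(X)=\min_Y\{\frac12\|X-Y\|_F^2+\kappa\|Y\|_{K_r}\}$.
> 2. Draw a symmetric matrix $X$ with density proportional to $e^{-V(X)}$.
> 3. Output $\hat A=A+\kappa X/N$.

For $r=1$ there is a fast alternative. Let $m=\lceil s\rceil$. Let $\Omega$ be the set of nonnegative integer vectors of length $2d+1$ with sum $m$, so that $|\Omega|=\binom{2d+m}{m}$. An element $(z^+,z^-,z^0)\in\Omega$ encodes $z=z^+-z^-\in\mathbb Z^d$. Every integer vector with $\|z\|_1\le m$ has such an encoding.

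For $\omega\in\Omega^2$ encoding $(z,z')$, let $F_\omega$ be $zz'^T+z'z^T$ scaled to unit Frobenius norm. Set $F_\omega=0$ if that matrix vanishes.

> **Algorithm 2: Input perturbation for rank one**
> 1. Set $R=4+\sqrt{2\log(10|\Omega|^2)}$. Draw $G$ and $\nu\sim\mathrm{Poisson}(1/10)$.
> 2. For each $i\le\nu$, independently draw a uniform $\omega_i\in\Omega^2$ and $\xi_i\sim Lap(0,1)$.
> 3. Put $X=G+\sum_i\xi_iF_{\omega_i}$ and output $\hat A=A+8(R+1)X/N$.

The third algorithm handles $N\le ds^2$ and does not use the rank. Define

$$\rho(J)=\sqrt{s\ell/J}\,\min\{1,(d/J)^{1/4}\}.$$

The covers it needs, and the constant $C_1$, come from Lemma 2 below.

> **Algorithm 3: Iterated selection**
> 1. Set $\hat A_0=0$, $b_{-1}=0$ and $t_*=\max\{0,\lceil\log_2(1/\rho(N))\rceil\}$.
> 2. For $t=0,\dots,t_*-1$:
>    - Set $\epsilon_t=2^{-t/8}\epsilon/20$, $J_t=2^{-t}n\epsilon_t/8$, $\alpha_t=2^{-t}C_1\rho(J_t)$ and $b_t=b_{t-1}+\alpha_t$.
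>    - Fix at most $e^{J_t}$ centers whose spectral balls of radius $\alpha_t$ cover $2^{-t}K_d$.
>    - Give each center $Y$ the score $q_t(Y)=\min_{\|E\|_2\le b_t}\|A-\hat A_t-Y-E\|_{K_d}$.
>    - Select $Y$ with probability proportional to $e^{-n\epsilon_tq_t(Y)/2}$, and set $\hat A_{t+1}=\hat A_t+Y$.
> 3. Output $\hat A_{t_*}$.

Any of these outputs can be made positive semidefinite by zeroing its negative eigenvalues, which at most doubles the spectral error. We make no efficiency claim for Algorithms 1 and 3.

## 4 Analysis

### 4.1 Privacy guarantee

**Theorem 1.** *Algorithms 1 and 3 are $(\epsilon,0)$-DP. So is Algorithm 2 when $r=1$.*

*Proof.* Substituting $Y+Z$ for $Y$ shows that $V(X+Z)\le V(X)+\kappa\|Z\|_{K_r}$. Passing to an adjacent dataset shifts the argument of $V$ by a matrix of $K_r$-norm at most $\epsilon/\kappa$. So the output density of Algorithm 1 changes by a factor of at most $e^\epsilon$.

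In Algorithm 3, each score has sensitivity $1/n$. Round $t$ is therefore an $\epsilon_t$-DP exponential mechanism (McSherry and Talwar 2007), and $\sum_t\epsilon_t\le\epsilon$.

Algorithm 2 is treated in Appendix A. ∎

### 4.2 Utility guarantee

The first estimate explains the fourth root of the rank.

**Lemma 1.** *We have $w(\mathcal S_r)\le2\sqrt d$ and $w(\mathcal S_r)^2\le2r+Cs(\sqrt{rL}+L)$.*

*Proof.* The first bound follows from $\langle G,\Delta\rangle\le\|G\|_2$ and (F1).

For the second, write $\Delta=\sum_{a\le r}\lambda_aq_aq_a^T$ with orthonormal $q_a$ and $\lambda_a\ge0$. Write $\Delta'$ in the same way, and put $\gamma_a=\langle q_a,q'_a\rangle$. Expand $\|\Delta-\Delta'\|_F^2$, drop the nonpositive cross terms with unequal indices, and use $1-\gamma^2\le2(1-\gamma)$. This gives

$$\|\Delta-\Delta'\|_F^2\le\sum_a\big[(\lambda_a-\lambda_a')^2+2\lambda_a\lambda_a'(1-\gamma_a^2)\big]\le2\sum_a\|\lambda_aq_a-\lambda_a'q_a'\|_2^2,$$

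a special case of an inequality of Araki and Yamagami (1981).

Let $h_1,\dots,h_r$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $W=\sum_ah_ah_a^T$. Apply (F2) to processes indexed by the decompositions above. Then apply Cauchy–Schwarz, using $\sum_a\lambda_a\le1$ and $\lambda_a\langle h_a,q_a\rangle^2\le h_a^T\Delta h_a$:

$$w(\mathcal S_r)\le\sqrt2\,\mathbb E\sup\sum_a\lambda_a\langle h_a,q_a\rangle\le\Big(2\,\mathbb E\sup_{\Delta\in\mathcal S_r}\langle W,\Delta\rangle\Big)^{1/2}.\tag{1}$$

Each entry of $Z=W-rI$ is a sum of $r$ independent centered subexponential variables. By Bernstein's inequality, its $2L$-th absolute moment is at most $(\theta/e)^{2L}$, where $\theta=C(\sqrt{rL}+L)$.

Let $Z'$ be the matrix with entries $(|Z_{ab}|-\theta)_+$. Since $2L\ge2$,

$$\mathbb E(Z'_{ab})^2\le\theta^{2-2L}\,\mathbb E|Z_{ab}|^{2L}\le\theta^2e^{-2L}.$$

Hence $\mathbb E\|Z'\|_F\le d\theta e^{-L}\le s\theta$. Finally,

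$$\langle W,\Delta\rangle\le r\operatorname{tr}\Delta+\theta\|\Delta\|_{1,1}+\|Z'\|_F\|\Delta\|_F\le r+\theta s+\|Z'\|_F .$$

Substituting this in (1) proves the lemma. ∎

The second estimate, proved in Appendix B, produces the exponent $3/4$.

**Lemma 2.** *There is an absolute constant $C_1$ such that, for $0<J\le ds^2$, the body $K_d$ is covered by at most $e^J$ spectral balls of radius $C_1\rho(J)$.*

**Theorem 2.** *On every dataset, each of the following holds with probability at least $3/4$.*

*(a) Algorithm 1 has spectral error at most $C\sqrt d\,w(\mathcal S_r)/N$.*

*(b) Algorithm 2 has spectral error at most $C\sqrt{sdL}/N$.*

*(c) If $N_0\le N\le ds^2$, where $N_0$ is an absolute constant, Algorithm 3 has spectral error at most $C\rho(N)$.*

*Given $A$, Algorithm 2 uses $O(d^2)$ expected operations, assuming real arithmetic and exact scalar sampling.*

The proof is in Appendix B.

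#### General framework

Define

$$\Phi=\min\Big\{1,\ \sqrt{\frac sN},\ \frac{\sqrt s\,d^{1/4}}{N^{3/4}},\ \frac{\sqrt{sd}\,r^{1/4}}{N},\ \frac{s\sqrt d}{N},\ \frac dN\Big\}.$$

**Theorem 3.** *For all $d\ge2$, $1\le s,r\le d$, $n\ge1$ and $0<\epsilon\le1$,*

$$c\,\Phi\le\mathrm{err}\le C\sqrt{\log(ed)}\;\Phi .$$

*Proof of the upper bound.* We attain each term within the stated factor, or show that it is dominated by another term.

- Publishing zero attains the first term. This also settles $N<N_0$, because $\Phi\ge\min\{1,1/N\}$.
- If $N_0\le N\le ds^2$, Theorem 2(c) gives the second and third terms. If $N>ds^2$, both exceed the fifth.
- If $r\le s^2$, then $r\le s\sqrt r$, so Lemma 1 and Theorem 2(a) give the fourth term. If $r>s^2$, it exceeds the fifth.
- Laplace noise gives the fifth term. Theorem 2(a) with $w(\mathcal S_r)\le2\sqrt d$ gives the sixth. Neither loses a logarithm. ∎

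The lower bound is proved in Appendix C. With $r_*=\min\{r,s^2,d^2/s^2\}$, the regimes are as follows.

| Range of $N$ | $\Phi$ |
|---|---|
| $N\le s$ | $1$ |
| $s\le N\le d$ | $\sqrt{s/N}$ |
| $d\le N\le dr_*$ | $\sqrt s\,d^{1/4}N^{-3/4}$ |
| $N\ge dr_*$ | $\sqrt{sd}\,r_*^{1/4}/N$ |

In particular, the repaired rule is optimal up to a constant once both $r$ and $N/d$ reach $\min\{s^2,d^2/s^2\}$.

The rule never loses more than $O(d^{1/4})$. Indeed, $\sqrt{s/N}$ and $\sqrt{sd}/N$ each equal $d^{-1/4}$ times the geometric mean of two terms of $\Phi_0$. The third term of $\Phi$ is the geometric mean of these two quantities. Hence $\Phi\ge d^{-1/4}\Phi_0$.

At $s=\sqrt d$, the rule does lose a factor $\Omega(d^{1/4}/\sqrt{\log d})$. This happens for $r=1$ at every $N\ge d$, and for every rank at $N=d$.

**Theorem 4.** *If $N\ge d(r+L)$, then*

$$c\min\Big\{s,\sqrt d,\sqrt{s(\sqrt r+L)}\Big\}\le\frac{N\cdot\mathrm{err}}{\sqrt d}\le C\min\Big\{s,\sqrt d,\sqrt{s(\sqrt{rL}+L)}\Big\}.$$

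*The two sides differ by a factor $O(L^{1/4})$, and by a constant factor when $r\le L$. In particular, for $r=1$,*

$$\mathrm{err}=\Theta\Big(\frac{\sqrt d}{n\epsilon}\min\big\{s,\sqrt{s\log(ed/s)}\big\}\Big),$$

*and the better of Laplace noise and Algorithm 2 attains this bound.*

The upper bound follows from Lemma 1, Theorem 2 and Laplace noise, as in the preceding proof. The formula for $r=1$ uses $sL\le d$. The lower bound is in Appendix C.

Taking $r=1$ and $s=\sqrt d$ shows that the factor $\sqrt{\log(ed)}$ in Theorem 3 cannot be reduced. The next theorem shows that the improvement depends on positivity.

**Theorem 5.** *Let $d\ge32$ and $N\ge d$. Allow as contributions all symmetric matrices with rank at most $2$, $\|\Delta\|_*\le1$ and $\|\Delta\|_{1,1}\le s$. Then the minimax error is $\Theta(\min\{s\sqrt d,d\}/N)$.*

#### Top-$k$ subspace closeness

We return to contributions from $\mathcal S_r$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and let $P_k$ project onto its top $k$ eigenvectors.

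**Theorem 6.** *For every $k<d$, there is an $(\epsilon,0)$-DP mechanism that, on each dataset with $\lambda_k>\lambda_{k+1}$, achieves*

$$\|\hat P_k-P_k\|_2\le\frac{C\sqrt\ell\,\Phi}{\lambda_k-\lambda_{k+1}}$$

*with probability at least $3/4$. If $d\ge32$, $k=r\le d/2$ and $N\ge dr$, no $(\epsilon,0)$-DP mechanism achieves this guarantee with numerator $c\Phi$.*

The upper bound follows from Theorem 3 and the Davis–Kahan bound $\|\hat P_k-P_k\|_2\le2\|\hat A-A\|_2/(\lambda_k-\lambda_{k+1})$.

#### Low rank approximation

**Theorem 7.** *Let $r\le k<d$. Consider $(\epsilon,0)$-DP mechanisms that output a matrix $\hat A_k$ of rank at most $k$ such that, on every dataset, $\|A-\hat A_k\|_2\le\lambda_{k+1}+\alpha$ with probability at least $3/4$. The best possible $\alpha$ lies between $c\Phi$ and $C\sqrt\ell\,\Phi$.*

For the upper bound, truncate the singular value decomposition of $\hat A$. Weyl's inequality gives $\|A-\hat A_k\|_2\le\lambda_{k+1}+2\|A-\hat A\|_2$.

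Theorem 5 and the lower bounds of Theorems 6 and 7 are proved in Appendix C.

## 5 Concluding Remarks

For positive semidefinite contributions, the choice between entrywise and nuclear-norm noise gives two terms of a six-term formula. Low rank and moderate sample size can each bring a polynomial improvement, and our lower bounds limit that improvement to $O(d^{1/4})$.

Two matters remain unresolved. We have not found the exact logarithmic factor in every regime. We also do not know whether the $N^{-3/4}$ term, or the $r^{1/4}$ term for growing $r$, can be attained in polynomial time.

## References

- Araki, H., and Yamagami, S. 1981. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81.
- Blum, A.; Dwork, C.; McSherry, F.; and Nissim, K. 2005. Practical privacy: the SuLQ framework. *PODS*.
- Borgs, C.; Chayes, J.; Smith, A.; and Zadik, I. 2018. Private algorithms can always be extended. arXiv preprint.
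- Chaudhuri, K.; Sarwate, A.; and Sinha, K. 2012. Near-optimal differentially private principal components. *NIPS*.
- d'Orsi, T., and Novikov, G. 2025. On purely private covariance estimation. arXiv:2510.26717.
- d'Orsi, T.; Novikov, G.; and McKelvie, W. 2026. Settling pure differentially private covariance estimation. arXiv:2612.11336.
- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C.; Talwar, K.; Thakurta, A.; and Zhang, L. 2014. Analyze Gauss. *STOC*.
- Hardt, M., and Talwar, K. 2010. On the geometry of differential privacy. *STOC*.
- Jiang, W.; Xie, C.; and Zhang, Z. 2016. Wishart mechanism for differentially private principal components analysis. *AAAI*. arXiv:1511.05680.
- Kapralov, M., and Talwar, K. 2013. On differentially private low rank approximation. *SODA*.
- Kumar, S.; Pandey, S.; Sarkar, P.; and Tian, K. 2026. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951.
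- Latała, R. 2005. Some estimates of norms of random matrices. *Proc. AMS* 133.
- Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Nikolov, A. 2023. Private query release via the Johnson–Lindenstrauss transform. *SODA*.
- Pisier, G. 2012. Grothendieck's theorem, past and present. *Bull. AMS* 49.
- Sarwate, A. 2017. Retraction for "Symmetric matrix perturbation for differentially-private principal component analysis". Online note.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Vitale, R. 1996. The Wills functional and Gaussian processes. *Ann. Probab.* 24.
- Zare Moayedi, R.; Yassaee, M. H.; Halvachi, P.; and Najafi, A. 2026. Tight bounds for vertically distributed differentially private covariance estimation via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.
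- Zou, Z. 2026. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

# Appendices

## A Proof of privacy guarantee

We prove Theorem 1 for Algorithm 2.

**Shifts in one direction.** Fix $\omega$ with $F_\omega\ne0$, and put $\eta=1/(10|\Omega|^2)$. The label $\omega$ is drawn a $\mathrm{Poisson}(\eta)$ number of times, independently of the other labels. Hence $X=\zeta F_\omega+X'$, where $X'$ is independent of $\zeta$ and $\zeta$ has density

$$f=e^{-\eta}\sum_{i\ge0}\frac{\eta^i}{i!}\,\varphi*\mu^{*i}.$$

Here $\varphi$ is the standard normal density and $\mu(x)=e^{-|x|}/2$.

Each term with $i\ge1$ dominates the absolute value of its own derivative, because $\mu$ does. Thus $|f'(x)|\le e^{-\eta}|x|\varphi(x)+f(x)$. Also $(\varphi*\mu)(x)\ge e^{-|x|}/(2e)$, so

$$f(x)\ge e^{-\eta}\max\{\varphi(x),\ \eta e^{-|x|}/(2e)\}.$$

For $|x|\le R$, the first lower bound gives $|f'|\le(R+1)f$. For $|x|>R$, we have

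$$2e^{1+|x|}|x|\varphi(x)\le e^{2|x|-x^2/2}\le\eta,$$

so the second lower bound gives $|f'|\le2f$. Therefore $\log f$ is $(R+1)$-Lipschitz.

Applying this in one direction at a time, we obtain, for every event $O$,

$$\Pr\Big[X+\sum_\omega c_\omega F_\omega\in O\Big]\le e^{(R+1)\sum_\omega|c_\omega|}\Pr[X\in O].\tag{2}$$

**Decomposing a record.** Let $\|v\|_2\le1$ and $\|v\|_1\le\sqrt s$. Put $x_a=\sqrt m\,|v_a|$, so that $\sum_ax_a\le m$. The polytope

$$\Big\{y:\ \lfloor x_a\rfloor\le y_a\le\lceil x_a\rceil\text{ for all }a,\ \ \textstyle\sum_ay_a\le m\Big\}$$

contains $x$ and has integer vertices. Restoring signs, we get $\sqrt m\,v=\mathbb Ez$ for a random integer vector $z$ with $\|z\|_1\le m$ and $|z_a|\le x_a+1$. Such a vector has at most $m$ nonzero coordinates, so $\|z\|_2\le2\sqrt m$.

With an independent copy $z'$,

$$vv^T=\mathbb E\,\frac{zz'^T+z'z^T}{2m}.$$

The matrix being averaged has Frobenius norm at most $4$. So $vv^T=\sum_\omega c_\omega F_\omega$ with $\sum_\omega|c_\omega|\le4$.

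Adjacent averages therefore differ by a combination of the $F_\omega$ with total weight at most $8/n$. After division by the noise scale $8(R+1)/N$, inequality (2) gives the factor $e^\epsilon$. ∎

## B Proof of utility guarantee

### B.1 Proof of Lemma 2

We first cover the matrices that lie below a fixed matrix.

**Lemma 3.** *Let $M\succeq0$ with $\operatorname{tr}M\le\tau$. Let $J\ge1$ and $u=\tau/J$. The set $\{\Delta:0\preceq\Delta\preceq M+uI,\ \operatorname{tr}\Delta\le1\}$ is covered by at most $e^J$ spectral balls of radius $C\sqrt u$.*

*Proof.* Work in an eigenbasis of $M$, with eigenvalues $m_1\ge m_2\ge\cdots$. Let $P$ project onto the first $q$ coordinates, where $q$ counts the eigenvalues that are at least $u$. Since $\Delta^2\preceq\Delta$,

$$\|(I-P)\Delta\|_2^2\le\|(I-P)\Delta(I-P)\|_2\le2u.$$

Thus $\|\Delta-P\Delta P\|_2\le2\sqrt{2u}$, and it suffices to cover the leading $q\times q$ block $\Delta'$.

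Put $\Lambda=\operatorname{diag}(m_1,\dots,m_q)$. Then $\Delta'\preceq2\Lambda$, so

$$\|\Lambda^{-1/2}\Delta'\|_F^2\le\|\Lambda^{-1/2}\Delta'^{1/2}\|_2^2\operatorname{tr}\Delta'\le2.$$

Hence the vector $z=(\Delta_{ab}/\sqrt{m_a})_{b\le a\le q}$ has Euclidean norm at most $\sqrt2$.

Define a norm of such a vector $z$ as the spectral norm of the symmetric matrix with lower triangle $(\sqrt{m_a}\,z_{ab})$. For Gaussian $z$, this norm is at most $3\|Y\|_2$, where $Y$ is lower triangular with independent entries $Y_{ab}\sim\mathcal N(0,m_a)$.

Let $Y_t$ consist of the rows $2^t\le a<2^{t+1}$. It has fewer than $2^{t+1}$ nonzero columns, and its entries have variance at most $m_{2^t}$. By (F1),

$$\mathbb E\|Y\|_2^2\le\sum_t\mathbb E\|Y_t\|_2^2\le C\sum_t2^tm_{2^t}\le2C\tau.$$

Now apply (F3) with $\delta=C\sqrt{\tau/J}$. ∎

The set $\mathcal S_d$ is convex, so $K_d=\mathcal S_d-\mathcal S_d$. It suffices to cover $\mathcal S_d$ by $e^{7J}$ balls of radius $C\rho(J)$. We can then take differences of centers and replace $J$ by $J/14$, using

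$$\rho(J/x)\le x^{3/4}\rho(J)\qquad(x\ge1).\tag{3}$$

If $J<\ell$, then $\rho(J)\ge1$ and one ball suffices. Otherwise put $j=\lceil J/\ell\rceil\le2J/\ell$.

**Case $\ell\le J\le d$.** By diagonal dominance, $\Delta\preceq\operatorname{diag}(\sum_b|\Delta_{ab}|)$. This diagonal matrix has trace at most $s$. Round its entries down to multiples of $u=s/j$ to obtain $M$. Then $\Delta\preceq M+uI$, and there are at most $(d+1)^j\le e^{2J}$ choices of $M$.

For each choice, Lemma 3 with parameters $(s,j)$ gives $e^j$ balls of radius $C\sqrt{s/j}\le C\rho(J)$. The total is at most $e^{4J}$.

**Case $d<J\le ds^2$.** The matrix $\Delta$ is a convex combination of $0$ and the matrices $\pm s\,e_ae_b^T$. Let $\tilde\Delta$ be the average of $j$ independent samples from this combination. For fixed sign vectors $x,y$, Hoeffding's inequality gives

$$\Pr\big[x^T(\tilde\Delta-\Delta)y>2s\sqrt{d/j}\big]\le e^{-2d}.$$

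Since $4^de^{-2d}<1$, some outcome satisfies $\|\tilde\Delta-\Delta\|_{\infty\to1}\le2s\sqrt{d/j}$.

There are at most $(2d^2+1)^j\le e^{4J}$ possible outcomes. They split $\mathcal S_d$ into cells of diameter at most $4s\sqrt{d/j}$ in this norm. Choose a representative $\Delta_0\in\mathcal S_d$ in each cell. By (F5), every $\Delta$ in that cell satisfies

$$\Delta\preceq\Delta_0+B$$

for some diagonal $B\succeq0$ with $\operatorname{tr}B\le8s\sqrt{d\ell/J}$.

Put $\tau=9s\sqrt{d\ell/J}$. Since $J\le ds^2$, we have $1+\operatorname{tr}B\le\tau$. Round $B$ down to multiples of $u=\tau/J$ to obtain $B_0$. There are at most $\binom{d+\lfloor J\rfloor}{d}\le4^J$ choices of $B_0$.

Apply Lemma 3 to each $M=\Delta_0+B_0$. In total we use at most $e^{4J}4^Je^J\le e^{7J}$ balls, of radius

$$C\sqrt{\tau/J}=3C\sqrt s\,(d\ell)^{1/4}J^{-3/4}\le3C\rho(J).$$

This proves Lemma 2. ∎

### B.2 Proof of Theorem 2

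**(a)** Taking $Y=0$ in the definition of $V$ gives $e^{-V(X)}\ge e^{-\|X\|_F^2/2}$. For an upper bound, write $e^{-\kappa\|Y\|_{K_r}}=\int_{\|Y\|_{K_r}}^\infty\kappa e^{-\kappa t}dt$ at the minimizer $Y$. This gives

$$e^{-V(X)}\le\int_0^\infty\kappa e^{-\kappa t}\sup_{Y\in tK_r}e^{-\|X-Y\|_F^2/2}\,dt.$$

Integrate over $X$ and divide by the Gaussian normalizing constant. Since $w(K_r)=2w(\mathcal S_r)=\kappa/10$, fact (F4) bounds the result by

$$\int_0^\infty\kappa e^{-\kappa t}e^{\kappa t/10}dt=\frac{10}9.$$

So the density of $X$ is everywhere at least $0.9$ times the density of $G$. By Markov's inequality, $\Pr[\|G\|_2\le20\sqrt d]\ge0.9$. Hence $\|X\|_2\le20\sqrt d$ with probability at least $0.81$.

**(b)** With probability at least $0.9$ we have $\nu=0$, in which case $X=G$. So again $\|X\|_2\le20\sqrt d$ with probability at least $0.81$. Moreover $|\Omega|\le(3ed/m)^m$, which gives $R\le C\sqrt{sL}$.

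A uniform element of $\Omega$ corresponds to a uniform $m$-subset of $2d+m$ positions. Each of the $\nu$ added terms therefore costs $O(d^2)$ operations, as does $G$.

**(c)** If $t_*=0$, the output is zero and the error is at most $1\le\rho(N)$. Otherwise, let $\mathcal B$ be the spectral unit ball. We maintain the invariant

$$A-\hat A_t\in2^{-t}K_d+b_{t-1}\mathcal B,$$

which holds at $t=0$.

If the invariant holds at time $t$, some center has score zero. The probability of selecting a center with score above $2^{-t-1}$ is then at most $e^{J_t}e^{-2J_t}=e^{-J_t}$. Any other selection gives the invariant at time $t+1$.

We have $J_t=2^{-9t/8}N/160$ and $\rho(N)\ge N^{-3/4}$. Therefore

$$J_{t_*-1}\ge N\rho(N)^{9/8}/160\ge N^{5/32}/160.$$

Since $J_{t-1}\ge2J_t$, the failure probabilities sum to at most $1/4$ when $N_0$ is large enough.

By (3), $\alpha_t\le C2^{-5t/32}\rho(N)$. The final error is thus at most $2^{-t_*}+\sum_t\alpha_t\le C\rho(N)$. ∎

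## C Lower bounds

### C.1 Packing

We start with a two-point bound. Compare the zero dataset with one that contains $h=\min\{n,\lfloor1/\epsilon\rfloor\}$ copies of $e_1e_1^T$ and zeros otherwise. Group privacy bounds their probability ratios by $e<3$. A mechanism with error below $h/(2n)$ would give some event probability at least $3/4$ on one dataset and at most $1/4$ on the other. Hence

$$\mathrm{err}\ge\tfrac14\min\{1,1/N\}.\tag{4}$$

**Lemma 4.** *There is an absolute constant $C_0\ge1$ with the following property. For integers $1\le k\le p$ with $kp\ge16$, there is a family $\mathcal F\subset\{\pm1\}^{p\times k}$ such that:*

1. *All distinct $\sigma,\sigma'\in\mathcal F$ satisfy $\|\sigma\|_2\le C_0\sqrt p$ and $\|\sigma-\sigma'\|_2\ge\sqrt p$.*
2. *Suppose each $\sigma$ is assigned a dataset $D_\sigma$ with at most $kp/(16\epsilon)$ nonzero contributions, and the output events $O_\sigma$ are pairwise disjoint. Then no $(\epsilon,0)$-DP mechanism has $\Pr[\mathcal M(D_\sigma)\in O_\sigma]\ge3/4$ for all $\sigma$.*

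*Proof.* By (F1), at least half of all sign matrices have norm at most $C_0\sqrt p$. By Hoeffding's inequality, a Hamming ball of radius $kp/4$ contains at most a fraction $e^{-kp/8}$ of all sign matrices. Greedy selection therefore gives $|\mathcal F|\ge e^{kp/8}/2$ with $\|\sigma-\sigma'\|_F^2\ge kp$. Each difference has rank at most $k$, which proves the first claim.

For the second, group privacy would give each $O_\sigma$ probability at least $\frac34e^{-kp/16}$ on the zero dataset. These probabilities would sum to at least $\frac38e^{kp/16}>1$. ∎

### C.2 Lower bounds in Theorems 3, 6 and 7

**The construction.** Take integers $k,p$ with

$$1\le k\le\min\{r,p\},\qquad k+p\le d,\qquad16\le kp\le N.$$

Put $\psi=\min\{\sqrt p,\ s,\ \sqrt s\,k^{1/4}\}$. For $\sigma\in\mathcal F$, define

$$T_\sigma=\frac{\psi}{C_0p}\,\sigma,\qquad\Delta_\sigma=\frac1{4k}\begin{pmatrix}I_k\\T_\sigma\end{pmatrix}\begin{pmatrix}I_k\\T_\sigma\end{pmatrix}^{T},$$

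and pad $\Delta_\sigma$ with zeros to size $d\times d$. It is positive semidefinite of rank $k$. The three terms of $\psi$ give, in order,

$$\|T_\sigma\|_2\le\psi/\sqrt p\le1,\qquad\|T_\sigma\|_{1,1}\le k\psi\le ks,$$

$$\|T_\sigma T_\sigma^T\|_{1,1}\le p\|T_\sigma T_\sigma^T\|_F\le p\sqrt k\,\|T_\sigma\|_2^2\le\sqrt k\,\psi^2\le ks.$$

Thus $\operatorname{tr}\Delta_\sigma\le1/2$ and $\|\Delta_\sigma\|_{1,1}\le(k+3ks)/(4k)\le s$. So $\Delta_\sigma\in\mathcal S_r$.

Let $D_\sigma$ contain $h=\lfloor kp/(16\epsilon)\rfloor$ copies of $\Delta_\sigma$ and zeros otherwise. Note that $kp/(32\epsilon)\le h\le n$. Comparing off-diagonal blocks, the averages of two such datasets differ in spectral norm by at least

$$\frac hn\cdot\frac1{4k}\cdot\frac{\psi}{C_0\sqrt p}\ge\frac{\psi\sqrt p}{128\,C_0N}.$$

Lemma 4 now yields

$$\mathrm{err}\ge\frac cN\min\{p,\ s\sqrt p,\ \sqrt{sp}\,k^{1/4}\}.\tag{5}$$

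If $kp<16$ and the other conditions hold, (5) follows from (4).

**Theorem 3.** For $N<1$, inequality (4) suffices. Otherwise apply (5) with

$$p=\min\{\lfloor d/2\rfloor,\lfloor N\rfloor\},\qquad k=\min\{r,p,\lfloor N/p\rfloor\}.$$

If $p=\lfloor N\rfloor$, then $p\ge N/2$, and (5) is at least $c\min\{1,\sqrt{s/N}\}$.

If $p=\lfloor d/2\rfloor$, then $p\ge d/3$ and $k\ge\min\{r/3,N/d\}$. In this case (5) is at least a constant times the minimum of the last four terms of $\Phi$.

In both cases $\mathrm{err}\ge c\Phi$. ∎

**Theorem 7.** Every dataset used above has an average of rank at most $r$. When the target rank is at least $r$, the eigenvalue term in Theorem 7 vanishes on these datasets. The same lower bound therefore applies. ∎

**Theorem 6.** Use the construction with $p=\lfloor d/2\rfloor$ and $k=r$. The average of $D_\sigma$ has $\lambda_{k+1}=0$ and

$$\lambda_k\ge\frac h{4nk}\ge\frac p{128N}.$$

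Its top-$k$ subspace is the graph of $T_\sigma$.

For any vector $x$, the distance from $(x,T_\sigma x)$ to the graph of $T_{\sigma'}$ is

$$\|(I+T_{\sigma'}T_{\sigma'}^T)^{-1/2}(T_\sigma-T_{\sigma'})x\|_2\ge\|(T_\sigma-T_{\sigma'})x\|_2/\sqrt2.$$

Also $\|(x,T_\sigma x)\|_2\le\sqrt2\|x\|_2$. Hence distinct projectors are at spectral distance at least $\psi/(2C_0\sqrt p)$.

Since $\Phi\le C\psi\sqrt p/N$, an error of $c\Phi/\lambda_k$ is less than half this distance when $c$ is small. This contradicts Lemma 4. ∎

### C.3 Lower bound in Theorem 4

Because $N\ge dr$, Theorem 3 gives

$$\mathrm{err}\ge c\,\frac{\sqrt d}N\min\{s,\sqrt d,\sqrt s\,r^{1/4}\}.$$

It remains to prove $\mathrm{err}\ge c\sqrt{sd\min\{s,L\}}/N$. The larger of these two bounds gives the theorem.

Take $p=\lfloor d/2\rfloor$ and

$$k=\max\{1,\lfloor\min\{s,\log_2(p/s)\}\rfloor\}.$$

Then $c\min\{s,L\}\le k\le\min\{s,p,2L\}$, and so $kp\le N$. If $ks<128$, the first bound already suffices. Assume $ks\ge128$, which implies $kp\ge16$.

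For $\sigma\in\mathcal F$, partition its $p$ rows into groups of at most $\lfloor s\rfloor$ identical rows. There are at most $2^k\le\max\{2,p/s\}$ distinct rows. The number of groups can therefore be kept below

$$2^k+p/\lfloor s\rfloor\le8p/s.$$

To a group $I$ with common row $x\in\{\pm1\}^k$, associate the vector

$$v=\tfrac12\big(x/\sqrt k,\ \mathbf 1_I/\sqrt s,\ 0\big)\in\mathbb R^k\times\mathbb R^p\times\mathbb R^{d-k-p}.$$

It satisfies $\|v\|_2\le1$ and $\|v\|_1\le\sqrt s$. Summing $vv^T$ over the groups gives a matrix with off-diagonal block $\sigma/(4\sqrt{ks})$.

Let $D_\sigma$ contain $\lfloor ks/(128\epsilon)\rfloor$ copies of each $vv^T$ and zeros otherwise. This uses at most $kp/(16\epsilon)\le n$ nonzero contributions. Distinct averages differ in spectral norm by at least

$$\frac{ks}{256N}\cdot\frac{\sqrt p}{4\sqrt{ks}}=\frac{\sqrt{ksp}}{1024N}.$$

Lemma 4 completes the proof. ∎

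### C.4 Proof of Theorem 5

For the upper bound, use Laplace noise or Algorithm 1. The proofs of Theorems 1 and 2(a) apply unchanged to this set of contributions, whose Gaussian width is at most $2\sqrt d$.

For the lower bound, take $k=1$, $p=\lfloor d/2\rfloor$ and $\psi=\min\{s,\sqrt p\}$. For $\sigma\in\mathcal F$, put $y=(0,\psi\sigma/p,0)\in\mathbb R\times\mathbb R^p\times\mathbb R^{d-p-1}$ and

$$\Delta_\sigma=\tfrac12(e_1y^T+ye_1^T).$$

This matrix has rank two, nuclear norm $\psi/\sqrt p\le1$ and entrywise $\ell_1$ norm $\psi\le s$.

Datasets with $\lfloor p/(16\epsilon)\rfloor$ copies of $\Delta_\sigma$ and zeros otherwise have averages separated by at least $\psi\sqrt p/(64N)$. Lemma 4 gives the lower bound $c\min\{s\sqrt d,d\}/N$. ∎
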